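\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{L_{\rm c}}

\begin{document}

\title{The Computation-Communication Trade-off of Cascaded Coded
Distributed Computing on Hypercuboids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hypercuboid design of Woolsey, Chen and Ji for cascaded coded
distributed computing, each of $s$ node sets, of sizes $x_1,\ldots,x_s$,
holds one copy of the files and one copy of the Reduce functions. Their
scheme computes every intermediate value $s$ times, which gives one point
of the computation-communication trade-off. We study the curve obtained
when each node computes any subset of its intermediate values, chosen
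before the Shuffle phase, and the job may be large. For every hypercuboid
and every communication load $s/(2s-1)\le L<1$, we show that the least
computation load is
\[
s-(s-1)L+\textstyle\sum_{i=1}^s\max\{0,\,1-1/x_i-L\}
\]
up to an additive error below $1$. For fixed $L$ with $1/(1-L)$ not an
integer, the error is exponentially small in $s$. We also determine, within
$1/2$, the computation needed at the communication load of the original
scheme. It is $s-\sum_i1/x_i+O(1)$, so up to about half of the Map work can
be removed. For hypercubes of fixed side and $s\to\infty$, the whole curve
converges to two line segments followed by a hyperbola.
\end{abstract}

\section{Introduction}

In a MapReduce job, nodes turn their files into intermediate values (IVs),
exchange IVs in a Shuffle phase, and combine them with Reduce functions.
Coded distributed computing (CDC) \cite{li} repeats Map computations so
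that one coded transmission is useful to many nodes. In \emph{cascaded}
CDC, each Reduce function is evaluated at $s>1$ nodes.

Woolsey, Chen and Ji \cite{wcj} gave a cascaded design for heterogeneous
networks, in which files and functions are the points of an
$x_1\times\cdots\times x_s$ hypercuboid and nodes are its axis-parallel
hyperplanes. Their scheme has computation load $r=s$ and a communication
load $\Lc$ close to $1/2$. They showed in \cite{wcj,wcjj} that, for this
assignment, $\Lc$ is optimal within a constant factor. Later cascaded
designs \cite{cheng,zhang} use fewer files and functions, and Wang and Wu
\cite{wang} treat general pre-set assignments. In these works a node
computes every IV of every file that it stores.

Storing a file, however, does not oblige a node to compute all of its IVs.
Ezzeldin {\em et al.} \cite{ezz} made this observation, and Yan, Yang and
Wigger \cite{yan} found the resulting trade-off for $s=1$ with a freely
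chosen file placement. For cascaded hypercubes, \cite{wcj18} gives one
point at which a fraction $(x-1)/x^s$ of the computations is skipped. The
computation load in \cite{wcj} is defined by counting computed IVs. It is
therefore natural to ask whether $r=s$ is needed to reach $\Lc$, and what
each node set must compute at other communication loads. We know of no
earlier answer. As Section~\ref{sec:comp} shows, the general converse of
\cite{li,knl} is too weak to provide one.

{\em Contributions:} We prove a lower bound on the computation of each
node set, and we construct schemes that nearly meet all $s$ bounds at once.
For every hypercuboid, this determines the least computation load within
$1$ for $s/(2s-1)\le L<1$, and within $1/2$ at $L=\Lc$. The errors are
additive, while $r$ ranges from $1$ to $s$. For larger computation loads, up
to an explicit threshold, we determine the communication load within
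$1/(2s)$. On hypercubes that threshold exceeds $s$. The lower bounds allow
nonlinear Shuffle codes. The schemes may need many IVs and large fields.

\section{Network Model and Problem Formulation}

We use the assignment of \cite{wcj}. Let $s\ge2$, let $x_1,\ldots,x_s\ge2$
be integers, and let $G=\prod_i\mathbb{Z}_{x_i}$ and $X=|G|$. The nodes
form $s$ sets $\Kc_i=\{(i,a):a\in\mathbb{Z}_{x_i}\}$. Each point of $G$
carries $\eta_1$ files and $\eta_2$ functions, giving $N=\eta_1X$ files and
$Q=\eta_2X$ functions. Node $(i,a)$ stores the files, and is assigned the
functions, at the points whose $i$-th coordinate is $a$.

Each file and function define an IV of $T$ bits. The $QN$ IVs are
independent and uniform. An IV has \emph{type} $(y,z)$ if its file is at
$y$ and its function is at $z$. The nodes $(i,y_i)$ can compute it, and the
nodes $(i,z_i)$ need it.

As in \cite{yan}, node $k$ computes a predetermined set $\Cc_k$ of IVs of
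its stored files. It then broadcasts a fixed-length message $U_k$, which is
any function of these IVs. From $\Cc_k$ and all messages, it must recover
without error every IV that it needs. The computation load is
$r=\sum_k|\Cc_k|/(QN)$, which includes the IVs that a node computes for its
own use. The communication load $L$ is the total message length divided by
$QNT$. We write $r_i$ and $L_i$ for the parts of $r$ and $L$ due to
$\Kc_i$.

A pair $(r,L)$ is achievable if, for each $\xi>0$, there is a scheme with
loads at most $r+\xi$ and $L+\xi$ for some $\eta_1,\eta_2,T$. Let $r^*(L)$
be the least achievable $r$ given $L$, and $L^*(r)$ the least achievable
$L$ given $r$. We write $t^+=\max\{t,0\}$ and
\[
p_i=1-\frac1{x_i},\quad p=\max_ip_i,\quad P=\sum_ip_i,\quad
\pi=\prod_ip_i .
\]
For a uniformly chosen IV, the events $y_i\ne z_i$ are independent with
probabilities $p_i$. The number $\gamma$ of them that occur has mean $P$.
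In this notation, \cite[Theorem 1]{wcj} achieves $r=s$ and
\begin{equation}\label{eq:Lc}
\Lc=\frac12-\frac1{2X}+\frac{\pi}{4s-2}.
\end{equation}
Its Method A adds IVs of types $(y,z)$ and $(z,y)$ when $0<\gamma<s$. Its
Method B delivers the IVs with $\gamma=s$ using $s/(2s-1)$ transmissions
per IV.

\section{A $3$-dimensional Example}

Take the $2\times2\times4$ cuboid of \cite{wcj} with $N=Q=16$. The scheme
given there uses $768$ computations and sends $124.8\,T$ bits. Let $v(z,d)$
be the IV of function $z$ and file $z+d$, with $d$ written as three digits.
For every $z$ we send the four sums below. The table lists the node sets in
which the two summands are computed, and the set containing the sender.

\begin{center}\small
\begin{tabular}{l|c|c|c}
Transmission & First & Second & Sender\\ \hline
$v(z,002)\oplus v(z,010)$ & $1,2$ & $1,3$ & $1$\\
$v(z,001)\oplus v(z+001,013)$ & $1,2,3$ & $1,3$ & $1$\\
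$v(z,003)\oplus v(z+003,011)$ & $1,2,3$ & $1,3$ & $1$\\
$v(z,100)\oplus v(z+100,102)$ & $1,2,3$ & $1,2$ & $2$
\end{tabular}
\end{center}

Consider the second row. Node $(3,z_3)$ needs the first summand and has
computed the second. Nodes $(2,z_2)$ and $(3,z_3+1)$ need the second and
have computed the first. Node $(2,z_2+1)$ stores the file of the second
summand but has no use for it. The saving arises because the transmission
involves only one node of $\Kc_2$.

The differences $012$, $101$, $103$ and $110$ are delivered by Method A,
and $111$, $112$ and $113$ by Method B. The IVs with $d=000$ are computed
where they are needed. The traffic is still $(64+32+28.8)T=124.8\,T$ bits,
but only $768-5\cdot16=688$ computations are made.

\section{General Achievable Scheme}\label{sec:scheme}

We divide the IVs into batches, each involving one or two nodes of every
set $\Kc_i$, and code each batch separately.

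A \emph{batch} is a finite collection of IVs, and its \emph{profile} is the
empirical distribution of their types. The \emph{cost} $(c,\ell)$ of a code
for a batch is its number of computations and of $T$-bit transmissions per
IV. A distribution $\mu$ on types \emph{admits} $(c,\ell)$ if there are
coded batches whose profiles tend to $\mu$ and whose costs are at most
$(c,\ell)$ in the limit.

The set of such triples $(\mu,c,\ell)$ is closed. It is also convex,
because copies of different codes can run side by side with a common $T$.
Hence any mixture of distributions admits the same mixture of their costs.
If the uniform distribution admits $(r,L)$, then $(r,L)$ is achievable.
Indeed, for large $\eta_1\eta_2$, copies of a batch with nearly uniform
profile cover all but a small fraction of the IVs. The rest are computed
once and sent uncoded.

For $u\in[0,1]^s$, let $\mu_u$ be the distribution in which the pairs
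$(y_i,z_i)$ are independent, each being a uniform pair of distinct values
with probability $u_i$ and a uniform pair of equal values otherwise. Then
$\mu_u$ is affine in each $u_i$, and it is uniform for
$u=(p_1,\ldots,p_s)$.

We use three methods and continue the lettering of \cite{wcj}. By
closedness, their parameters $\ell$ and $\theta$ may be taken rational.
Batches are taken large enough that all types and random choices occur in
their exact proportions.

\subsection{Methods C and D: Exchange Within a Node Group}

Let $1/2<\ell<1$ and $u\in\{0,\ell,1\}^s$, and let $m$ be the number of
coordinates with $u_i=1$.

\begin{lemma}\label{lem:group}
If some $u_j=0$, or if $m\ge\ell/(2\ell-1)$, then $\mu_u$ admits
$\big(\ell+(s+m)(1-\ell),\ \ell\big)$.
\end{lemma}

\begin{IEEEproof}
Condition on the unordered pair $\{y_i,z_i\}$ when $u_i=1$, and on $z_i$
otherwise. This selects $2m$ \emph{paired} nodes and $s-m$ \emph{single}
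nodes. No other node needs an IV of the resulting batch. We let every
selected node learn all $n$ IVs of the batch.

{\em Method C (some $u_j=0$):} Node $(j,z_j)$ computes the whole batch.
Every other selected node computes a fraction $1-\ell$ of it. This is
possible because such a node stores the files for a fraction $1$, $1-\ell$
or $1/2$ of the batch. Node $(j,z_j)$ multiplies the batch by an
$\ell n\times n$ Vandermonde matrix and sends the result. Any $\ell n$
columns are independent, so all nodes decode. The computation per IV is
$1+(s+m-1)(1-\ell)$, as claimed.

{\em Method D (no $u_j=0$):} Here $m\ge2$ and $\ell\ge m/(2m-1)$. Choose
$\lambda\in[0,1]$ with
\[
\ell=\lambda+(1-\lambda)\frac{m}{2m-1}.
\]
Each single node computes all that it can, which is a fraction $1-\ell$.
Each IV can also be computed by $m$ paired nodes. With probability
$\lambda$ one of them, chosen uniformly, computes it. Otherwise all $m$ do.
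The paired nodes thus make $\lambda+(1-\lambda)m=2m-(2m-1)\ell$
computations per IV, which gives the claimed total. Each paired node sends
$h=\ell n/(2m)$ linear combinations of the IVs that it computed.

For each receiver, we split every missing IV fractionally among the paired
nodes that computed it, so that no node gets more than $h$ in total.

A single receiver misses $\ell n$ IVs, independently of the paired
coordinates and the random choices. Split each one equally. By symmetry,
every paired node gets $h$.

A paired receiver computes $n-(2m-1)h$ IVs and misses $(2m-1)h$. Its
partner computes $n-(2m-1)h\ge h$ of the missing IVs, and is the only paired
node to do so for $\lambda n/(2m)\le h$ of them. Give the partner all of the
latter, and a common fraction of each of its other IVs, for a total of $h$.
Split what is left of each missing IV equally among the other paired nodes
that computed it. By symmetry, each of the other $2m-2$ paired nodes gets
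$h$.

By Hall's theorem, the missing IVs can therefore be matched to distinct
transmissions in which they appear. So the receiver's linear system has a
maximal minor that is a nonzero polynomial in the coding coefficients. Over
a large enough field $\mathbb{F}_{2^T}$, one choice of coefficients makes
these minors nonzero for all receivers.
\end{IEEEproof}

Within a batch, Method C is a partial clique code \cite{birk} and Method D
is a cooperative data exchange \cite{rouayheb}. For $m=s$ and
$\ell=s/(2s-1)$, Method D reduces to Method B of \cite{wcj}, with cost
$(s,\,s/(2s-1))$.

\subsection{Method E: Communication Load at Most $1/2$}

\begin{lemma}\label{lem:bdry}
Let $\theta\ge0$ and $u_j=0$, and let
$\frac1{2+\theta}\le u_i\le\frac1{1+\theta}$ for all $i\ne j$. Then $\mu_u$
admits $\big(1+(1+\theta)\sum_iu_i,\ \frac1{2+\theta}\big)$.
\end{lemma}

\begin{IEEEproof}
The cost is affine in $u$, so we may assume that each $u_i$, $i\ne j$, is
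an endpoint of its interval. Condition on $y_j=z_j$. Node $(j,z_j)$ is the
sender and computes the whole batch. For each $i\ne j$, draw a uniform
ordered pair $(a,b)$ of distinct values and condition on it. Then generate
$(y_i,z_i)$ from a random letter, drawn in proportion to the following
weights.

\begin{center}\small
\begin{tabular}{c|cccc}
Letter & $+$ & $-$ & $a$ & $b$\\
Weight & $1$ & $1$ & $\theta$ & $\theta$\\ \hline
$u_i=1/(1+\theta)$ & $(a,b)$ & $(b,a)$ & $(a,a)$ & $(b,b)$\\
$u_i=1/(2+\theta)$ & $(a,a)$ & $(b,a)$ & $(a,a)$ & absent
\end{tabular}
\end{center}

Averaging over the pairs $(a,b)$ gives $\mu_u$. Node $(i,a)$ computes the
IVs with letter $+$ or $a$, and must receive those with letter $-$. In the
first row, node $(i,b)$ computes those with letter $-$ or $b$, and must
receive those with letter $+$. In the second row it takes no part. In both
rows $\Kc_i$ makes $(1+\theta)u_i$ computations per IV.

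Each IV now has a word $\sigma$ of $s-1$ letters. If $g$ of the letters are
signs, the IVs with this word form a vector $V_\sigma$ of length
$n\theta^{s-1-g}$, for a common scale $n$. Let $-\sigma$ be the word with
all signs reversed. The \emph{cell} of $\sigma$ is obtained by replacing
each sign by $*$, and has dimension $g$. A cell of dimension $g$ contains
$2\omega_g$ IVs, where $\omega_g=2^{g-1}n\theta^{s-1-g}$.

For a cell $F$ of dimension $g\ge1$, let $S_F$ be the concatenation of the
sums $V_\sigma\oplus V_{-\sigma}$ over its pairs $\{\sigma,-\sigma\}$. Its
length is $\omega_g$. Write $E\prec F$ if $F$ arises from the cell $E$ by
replacing one letter $a$ or $b$ by $*$, and put
\[
Z_E=\bigoplus_{F:\,E\prec F}S_F .
\]
Let $\partial_g$ be the binary matrix of the relation $\prec$, with rows of
dimension $g-1$ and columns of dimension $g$. Let $R_g$ be its rank, with
$R_0=R_s=0$. For each $g$, the sender transmits $Z_E$ for $R_g$ cells $E$
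whose rows form a basis. Every node can then find every $Z_E$.

Suppose that node $(i,a)$ needs $V_\sigma$, where $\sigma_i=-$. Let $F$ be
the cell of $\sigma$, and let $E$ be $F$ with its $i$-th entry changed to
$a$. All other cells in the sum $Z_E$ have the letter $a$ in position $i$,
so the node has computed their IVs. It obtains $S_F$, and then $V_\sigma$,
because it has computed $V_{-\sigma}$. Node $(i,b)$ decodes in the same
way.

Two cells whose dimensions differ by two have either zero or two cells
between them. Thus $\partial_g\partial_{g+1}=0$, and there are at least
$R_g+R_{g+1}$ cells of dimension $g$. Since
$2\omega_{g-1}=\theta\omega_g$, the batch has size at least
\[
\sum_{g=0}^{s-1}2\omega_g(R_g+R_{g+1})
=(2+\theta)\sum_{g=1}^{s-1}\omega_gR_g .
\]
The last sum is the number of transmissions.
\end{IEEEproof}

The matrices $\partial_g$ are standard cubical boundary maps. The idea of
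omitting linearly dependent sums is used for coded caching in \cite{yma}.
For $\theta=0$ only signs occur, and Method E just sends the sums
$V_\sigma\oplus V_{-\sigma}$, as in the example.

\section{Achievable Loads and Their Optimality}

Define
\begin{equation}\label{eq:Phi}
\Phi(L)=s-(s-1)L+\sum_{i=1}^s(p_i-L)^+ .
\end{equation}
For $1/2<L<1$, let $M$ be a sum of $s$ independent Bernoulli variables with
means $(p_i-L)^+/(1-L)$, and let
\begin{equation}\label{eq:eps}
\varepsilon(L)=\Pr\Big[M<\frac{L}{2L-1}\Big]
\prod_{i=1}^s\min\Big\{1,\frac{p_i}{L}\Big\}.
\end{equation}

\begin{theorem}\label{th:ach}
The following hold for every hypercuboid.

(a) If $\frac{s}{2s-1}\le L<1$, then $r^*(L)\le\Phi(L)+L\varepsilon(L)$.

(b) $r^*(\Lc)\le P+1-\pi+\frac{s-1}{X}$.

(c) If $P+1\le r\le 1+\frac Pp$, then
$L^*(r)\le\frac{P}{P+r-1}+\frac1{3s}$.
\end{theorem}

\begin{theorem}\label{th:conv}
(a) Every scheme satisfies, for each $i$,
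\begin{equation}\label{eq:class}
r_i\ge L_i+1-L+(p_i-L)^+ ,
\end{equation}
and hence $r\ge\Phi(L)$. This remains true for any assignment in which, for
each $i$, every function belongs to exactly one node of $\Kc_i$ and every
node of $\Kc_i$ stores at most $N/x_i$ files.

(b) For a hypercuboid with $\nu$ sides of maximum length and any $r\ge1$,
\[
L^*(r)\ge\max\Big\{\frac{P-1/2}{P+r-1},\ \frac{p}{1+p}-\frac1{4\nu}\Big\}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:ach} and~\ref{app:conv}. By
\eqref{eq:class}, each node set has a minimum amount of Map work that no
extra work in the other sets can replace. The two theorems combine as
follows.

\begin{corollary}\label{cor:gap}
(a) If $\frac s{2s-1}\le L<1$, then
\[
0\le r^*(L)-\Phi(L)<1 .
\]
For fixed $L$ with $1/(1-L)$ not an integer, the difference is
exponentially small in $s$, uniformly in $x_1,\ldots,x_s$. For fixed $s$
and $L$, it tends to $0$ as $\min_ix_i\to\infty$.

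(b) At the communication load of \cite{wcj},
\[
\frac{1-\pi}{2}+\frac{2s-1}{2X}\le r^*(\Lc)-P\le1-\pi+\frac{s-1}{X},
\]
and the two bounds differ by less than $1/2$.

(c) If $P+1\le r\le1+P/p$, then $L^*(r)$ is within $\frac1{2s}$ of
$\frac P{P+r-1}$. For larger $r$, it is within $\frac1{3\nu}$ of
$\frac p{1+p}$.
\end{corollary}

\begin{corollary}\label{cor:cube}
Fix $x\ge2$ and $0<\rho\le1$, and let all $x_i=x$, so that $p=1-1/x$. Then
\[
\lim_{s\to\infty}L^*(\rho s)=
\begin{cases}
1-\rho, & 0<\rho\le1-p,\\
(1+p-\rho)/2, & 1-p\le\rho\le p,\\
p/(p+\rho), & p\le\rho\le1 .
\end{cases}
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. The middle segment
shrinks to a point when $x=2$. In the limit, the scheme of \cite{wcj} is
the point $\rho=1$, $L=1/2$, while the optimal curve reaches $L=1/2$ at
$\rho=1-1/x$.

\section{Comparisons}\label{sec:comp}

Consider $100$ nodes in $s=20$ sets, ten of size $2$ and ten of size $8$.
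The scheme of \cite{wcj} has $r=20$ and $\Lc\approx0.5$.
Theorems~\ref{th:ach} and~\ref{th:conv} give the following bounds on
$r^*(L)$, rounded outwards.

\begin{center}\small
\begin{tabular}{c|ccccc}
$L$ & $\Lc$ & $0.6$ & $0.7$ & $0.8$ & $0.9$\\ \hline
Lower & $14.24$ & $11.350$ & $8.450$ & $5.550$ & $2.900$\\
Upper & $14.75$ & $11.351$ & $8.451$ & $5.551$ & $2.902$
\end{tabular}
\end{center}

Next, consider a hypercube of side $x$ and an integer $r$ with $1<r<s$.
Theorem~\ref{th:conv}(a) gives
\begin{equation}\label{eq:line}
L^*(r)\ge\frac{2s-r-s/x}{2s-1},
\end{equation}
which is tight as $x\to\infty$ by Corollary~\ref{cor:gap}(a). So for large
$x$ the communication load falls only linearly in $r$. The general converse
of \cite{li,knl}, stated in \eqref{eq:knl} below, gives at most
$s/(r+s-1)$, as one sees by computing each IV exactly $r$ times. That value
is smaller than \eqref{eq:line} for large $x$, because
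\[
\frac{2s-r}{2s-1}-\frac{s}{r+s-1}=\frac{(r-1)(s-r)}{(2s-1)(r+s-1)} .
\]
The scheme of Li {\em et al.} \cite{li}, with its own function assignment,
has load at most $s/(r+s-1)$ on the same $sx$ nodes and uses less storage.
Thus, for these $r$ and large $x$, it outperforms every scheme on the
hypercube. At $r=\lceil s/2\rceil$, the ratio of \eqref{eq:line} to
$s/(r+s-1)$ tends to $9/8$ as $x\to\infty$ and then $s\to\infty$.

\section{Conclusions}

For every hypercuboid, we found the least computation load within an
additive constant for $s/(2s-1)\le L<1$ and at $L=\Lc$. The load of
\cite{wcj} can be kept with $\sum_i1/x_i-O(1)$ fewer computations per IV,
and this saving is optimal up to the constant term. We have not determined
the exact curve for a given finite network, and the additive errors matter
when $s$ is very small. Our bounds can also remain a constant apart for
$r>1+P/p$ when only a few sides have maximum length.

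\appendices

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}

{\em Part (a).} Choose $u_1,\ldots,u_s$ independently with $\E u_i=p_i$,
taking $u_i\in\{0,L\}$ if $p_i\le L$ and $u_i\in\{L,1\}$ otherwise. The
mixture of the distributions $\mu_u$ is uniform. The number $m$ of ones has
the distribution of $M$, so
\[
\E\big[L+(s+m)(1-L)\big]=\Phi(L).
\]
Lemma~\ref{lem:group} applies with $\ell=L$ unless $u$ has no zero and
$m<L/(2L-1)$. These two conditions depend on disjoint sets of coordinates,
so both hold with probability $\varepsilon(L)$.

In that case we refine $u$. Some coordinate equals $L$, because
$s\ge L/(2L-1)>m$. Replace it by $1$ with probability $L$ and by $0$
otherwise, which leaves the mixture unchanged. Repeat until
Lemma~\ref{lem:group} applies. The process stops at the first zero or
earlier, so the expected number of new ones is at most
$L+L^2+\cdots=L/(1-L)$. Each adds $1-L$ to the computation. The total is
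therefore at most $\Phi(L)+L\varepsilon(L)$, and the communication load is
$L$.

{\em Part (b).} The IVs with $\gamma=s$ form a fraction $\pi$. Deliver them
by Lemma~\ref{lem:group} at cost $(s,\,s/(2s-1))$. For the other IVs,
condition on the first $j$ with $y_j=z_j$. The conditional distribution is
$\mu_u$ with $u=(1,\ldots,1,0,p_{j+1},\ldots,p_s)$. Method E with
$\theta=0$ has cost $(1+\sum_iu_i,\,1/2)$, and $\sum_iu_i$ is the
conditional mean of $\gamma$. So far the total cost is
\[
\Big(P+1-\pi,\ \ \frac12+\frac{\pi}{4s-2}\Big).
\]

We now treat the IVs with $y=z$ separately. They form a fraction $1/X$.
They have $j=1$, use the second row of the letter table in every other
coordinate, and have the word $+\cdots+$. Every node that needs one has
already computed it. Their partners have the word $-\cdots-$, are computed
only by the sender, and have distribution $\mu_{(0,1,\ldots,1)}$. Omit the
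sums of these pairs, which lowers $L$ by $1/X$. Deliver the partners by
Method E with $\theta=0$ at cost $(s,1/2)$. This raises $L$ by $1/(2X)$ and
$r$ by $(s-1)/X$. By \eqref{eq:Lc}, the communication load is now $\Lc$.

{\em Part (c).} Write $q_i=1-p_i$, $q=1-p$ and $r=1+(1+\delta)P$, so that
$0\le\delta\le q/p$. Give each coordinate with $y_i=z_i$ an independent
uniform mark in $[0,1]$. Let $\tau$ be the least mark and $j$ its
coordinate. If $\gamma=s$, put $\tau=1$ and deliver the IV as in part (b).

Given $j$ and $\tau=t<1$, the type has distribution $\mu_u$ with $u_j=0$
and $u_i=p_i/(1-q_it)$ for $i\ne j$. For these $i$ we have
$u_i\ge p_i\ge1/2$ and
\[
1/u_i=1+(1-t)q_i/p_i\ge1+(1-t)\delta .
\]
So Lemma~\ref{lem:bdry} applies with $\theta=(1-t)\delta$. In every case
the computation is at most the conditional mean of $1+(1+\delta)\gamma$,
and hence it is at most $r$ overall. The communication load is
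\[
L=\E\Big[\frac1{2+(1-\tau)\delta}\Big]+\frac\pi{4s-2}.
\]
Since $\delta/(2+\delta)\le q/(1+p)\le2q/3$, we have
\[
\frac1{2+(1-\tau)\delta}-\frac1{2+\delta}
\le\frac{\delta\tau}{2(2+\delta)}\le\frac{q\tau}{3}.
\]
Moreover,
\[
\E\tau=\int_0^1\prod_i(1-q_it)\,dt\le\int_0^1(1-qt)^{s-1}dt
=\frac{1-p^s}{qs}.
\]
Using $\pi\le p^s$ and $4s-2\ge3s$, we get
$L\le\frac1{2+\delta}+\frac1{3s}$. Finally,
$\frac1{2+\delta}=\frac P{P+r-1}$.

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

{\em Part (a).} We reveal nodes one at a time, as in the permutation bounds
of \cite{yma,wcjj}, and keep the entropy of the revealed node's own
message, as in \cite{li}. We reveal only the nodes of $\Kc_i$, and we charge
the entropy of their messages to individual IVs.

The charges come from a chain rule argument familiar from Shearer-type
inequalities \cite{mt}. Fix an order of the IVs and let
\[
\alpha_{k,v}=\tfrac1T\,I(U_k;\,v\mid\text{the IVs before }v).
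\]
Then $0\le\alpha_{k,v}\le1$ and $T\sum_v\alpha_{k,v}=H(U_k)$, and
$\alpha_{k,v}=0$ if $v\notin\Cc_k$. The IVs are independent, so
conditioning on more of the other IVs cannot decrease this mutual
information. The chain rule therefore gives, for every set $Y$ of IVs,
\begin{equation}\label{eq:charge}
H(U_k\mid Y)\ge T\sum_{v\notin Y}\alpha_{k,v}.
\end{equation}

Order $\Kc_i$ as $k_1,\ldots,k_{x_i}$. Let $Y_t$ be the set of IVs computed
or needed by one of $k_1,\ldots,k_t$. Let $n_t$ be the number of IVs needed
by $k_t$ that lie outside $Y_{t-1}\cup\Cc_{k_t}$. Let $U$ denote all
messages. Since $U_{k_t}$ is a function of $\Cc_{k_t}$, and $k_t$ decodes
from $U$ and $\Cc_{k_t}$,
\begin{align*}
H(U|Y_{t-1})&\ge H(U_{k_t}|Y_{t-1})+H(U|Y_{t-1},\Cc_{k_t})\\
&=H(U_{k_t}|Y_{t-1})+Tn_t+H(U|Y_t).
\end{align*}
Summing over $t$ and using \eqref{eq:charge},
\begin{equation}\label{eq:order}
\frac{H(U)}T\ge\sum_t\Big(n_t+\sum_{v\notin Y_{t-1}}\alpha_{k_t,v}\Big).
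\end{equation}

Exactly one node of $\Kc_i$ needs a given IV $v$. Let $o\in\{0,1\}$
indicate whether that node computes $v$. Let $e$ be the number of other
nodes of $\Kc_i$ that compute $v$, and let
$\alpha=\sum_{k\in\Kc_i}\alpha_{k,v}$, so that $0\le\alpha\le e+o$. With
$\E$ denoting the average over $v$,
\begin{equation}\label{eq:means}
\E[e+o]=r_i,\qquad\E o\le1/x_i,\qquad\E\alpha\le L_i .
\end{equation}
The middle inequality is the storage constraint.

Average \eqref{eq:order} over all orders of $\Kc_i$. Each of the $e+1$
nodes that compute or need $v$ comes first among them with probability
$1/(e+1)$. So $v$ contributes $(1-o+\alpha)/(e+1)$ on average. Also,
$H(U)/(QNT)\le L-L_i+\E\alpha$. Hence
\[
L-L_i\ge\E f,\qquad\text{where } f=\frac{1-o-e\alpha}{e+1}.
\]
We claim that every IV satisfies
\[
f\ge1-o-e\qquad\text{and}\qquad 2f+\alpha\ge2-2o-e .
\]
The first inequality holds because $f$ is nonincreasing in $\alpha$ and
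equals $1-o-e$ at $\alpha=e+o$. The second is immediate if $e=0$. If
$e\ge1$, then $2f+\alpha$ is nonincreasing in $\alpha$ and equals $2-o-e$
at $\alpha=e+o$, which proves the claim.

Taking averages and using \eqref{eq:means}, we obtain
\[
L-L_i\ge1-r_i,\qquad 2L-L_i\ge1+p_i-r_i .
\]
Together these are \eqref{eq:class}. Summing over $i$, with $\sum_iL_i=L$,
gives $r\ge\Phi(L)$.

{\em Part (b).} We use the data exchange bound of Krishnan, Natarajan and
Lalitha \cite[Theorem 1]{knl}, which extends the converse of \cite{li}.
Suppose that nodes hold subsets of independent uniform values of equal
size, that each broadcasts a function of what it holds, and that all
demands are recovered. If a value is held by $c\ge1$ nodes and demanded by
$d$ other nodes, the load per value satisfies
\begin{equation}\label{eq:knl}
L\ge\E\Big[\frac{d}{d+c-1}\Big],
\end{equation}
where values with $d=0$ contribute zero.

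In our setting $c\ge1$, $\E c=r$ and $d\ge\gamma$. The fraction in
\eqref{eq:knl} is nondecreasing in $d$, so the Cauchy--Schwarz inequality
gives
\[
(\E\sqrt\gamma)^2\le L\,\E[\gamma+c-1]=L(P+r-1).
\]
Since $p_i\ge1/2$, we have $\E\gamma^2\le P^2+P/2$. H\"older's inequality
then gives $(\E\sqrt\gamma)^2\ge P^3/\E\gamma^2\ge P-1/2$. This proves the
first bound.

For the second bound, keep the $\nu$ largest node sets and discard the
others. Add one helper that holds every IV, demands nothing, and sends the
messages of the discarded nodes. Now $c\le\nu+1$ and $d\ge\nu B$, where
$\nu B$ is binomial with parameters $\nu$ and $p$. By \eqref{eq:knl},
$L\ge\E[B/(1+B)]$. The second derivative of $t/(1+t)$ is at least $-2$ on
$[0,1]$, so
\[
L\ge\frac p{1+p}-\operatorname{Var}B\ge\frac p{1+p}-\frac1{4\nu}.
\]
All bounds in this appendix are continuous and monotone in the loads, so
they extend to achievable pairs.

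\section{Proofs of Corollaries \ref{cor:gap} and \ref{cor:cube}}
\label{app:cor}

The two inequalities in Corollary~\ref{cor:gap}(a) follow from the theorems
and $L\varepsilon(L)<1$. Put $m_0=L/(2L-1)$. We have
$\Pr[M<m_0]\le2^{m_0}\E[2^{-M}]$ and
$\min\{1,p_i/L\}\le\exp(-(L-p_i)^+)$. Therefore
\[
\varepsilon(L)\le2^{m_0}\exp\Big(-\frac12\sum_{i=1}^s|p_i-L|\Big).
\]
If $1/(1-L)$ is not an integer, then $L$ is at positive distance from the
set of all numbers $1-1/x$, which gives the exponential decay. If $s$ and
$L$ are fixed and $\min_ix_i\to\infty$, then
$\varepsilon(L)\le\Pr[M<s]\to0$.

For part (b), substitute \eqref{eq:Lc} into $\Phi(L)\ge s+P-(2s-1)L$. The
result differs from Theorem~\ref{th:ach}(b) by $(1-\pi-1/X)/2$. Part (c)
follows from Theorems~\ref{th:ach}(c) and~\ref{th:conv}(b), using
$P+r-1\ge2P\ge s$, the inequality $\nu\le s$, and the monotonicity of
$L^*$.

For Corollary~\ref{cor:cube}, part (a) shows that
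$r^*(L)/s\to1-L+(p-L)^+$ for $1/2<L<1$. This limit is a strictly decreasing
continuous map onto $(0,p)$, and inverting it gives the claim for $\rho<p$.
Part (c) gives the claim for $p<\rho\le1$, since $1+P/p=s+1$. The case
$\rho=p$ follows by monotonicity.

\begin{thebibliography}{99}
\bibitem{li} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A
fundamental tradeoff between computation and communication in distributed
computing,'' {\em IEEE Trans. Inf. Theory}, vol. 64, no. 1, 2018.
\bibitem{wcj} N. Woolsey, R.-R. Chen, and M. Ji, ``Cascaded coded
distributed computing on heterogeneous networks,'' arXiv:1901.07670, 2019.
\bibitem{wcjj} N. Woolsey, R.-R. Chen, and M. Ji, ``A combinatorial design
for cascaded coded distributed computing on general networks,''
arXiv:2008.00581, 2020.
\bibitem{cheng} M. Cheng, Y. Wu, X. Li, and D. Wu, ``Asymptotically optimal
coded distributed computing via combinatorial designs,'' arXiv:2302.05826,
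2023.
\bibitem{zhang} M. Zhang, Y. Wu, M. Cheng, and D. Wu, ``Order optimal
cascaded coded distributed computing with low complexity and improved
flexibility,'' arXiv:2307.14927, 2023.
\bibitem{wang} Y. Wang and Y. Wu, ``Coded distributed computing with
pre-set assignments of data and output functions,'' arXiv:2201.06300, 2022.
\bibitem{ezz} Y. H. Ezzeldin, M. Karmoose, and C. Fragouli,
``Communication vs distributed computation: An alternative trade-off
curve,'' in {\em Proc. IEEE ITW}, 2017.
\bibitem{yan} Q. Yan, S. Yang, and M. Wigger, ``Storage, computation, and
communication: A fundamental tradeoff in distributed computing,''
arXiv:1806.07565, 2018.
\bibitem{wcj18} N. Woolsey, R.-R. Chen, and M. Ji, ``A new combinatorial
design of coded distributed computing,'' arXiv:1802.03870, 2018.
\bibitem{knl} P. Krishnan, L. Natarajan, and V. Lalitha, ``An umbrella
converse for data exchange: Applied to caching, computing, and shuffling,''
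arXiv:2010.10459, 2020.
\bibitem{birk} Y. Birk and T. Kol, ``Coding on demand by an informed source
(ISCOD) for efficient broadcast of different supplemental data to caching
clients,'' {\em IEEE Trans. Inf. Theory}, vol. 52, no. 6, 2006.
\bibitem{rouayheb} S. El Rouayheb, A. Sprintson, and P. Sadeghi, ``On
coding for cooperative data exchange,'' in {\em Proc. IEEE ITW}, 2010.
\bibitem{yma} Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, ``The exact
rate-memory tradeoff for caching with uncoded prefetching,'' {\em IEEE
Trans. Inf. Theory}, vol. 64, no. 2, 2018.
\bibitem{mt} M. Madiman and P. Tetali, ``Information inequalities for joint
distributions, with interpretations and applications,'' {\em IEEE Trans.
Inf. Theory}, vol. 56, no. 6, 2010.
\end{thebibliography}

\end{document}
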